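# Closing the Gap in Data-Driven Multi-Stage Linear Optimization

Claude

*Autonomous unpublished manuscript*

Sample robust optimization approximates a multi-stage stochastic problem by averaging worst-case costs over small balls around historical sample paths. Bertsimas, Shtern and Sturt proved that its optimal value is asymptotically trapped between two bounds, which may differ. We study when this gap closes, with no assumptions on optimal decision rules. For bounded, robustly feasible problems with continuous decisions and a fixed constraint matrix, the gap vanishes for all costs and distributions if and only if a recourse condition holds after the first stage. If that condition fails, then for some linear cost no method estimates the optimal value consistently. For bounded mixed-integer problems with random matrices, relatively complete recourse closes the gap for every distribution with a density. We also characterize the mixed-integer constraint systems for which consistent estimation is possible under all densities, and show that a penalized form of the method is consistent on every one of them.

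*Key words:* multi-stage stochastic programming; sample robust optimization; relatively complete recourse; universal consistency; mixed-integer optimization.

## 1. Introduction

In multi-stage linear optimization, decisions alternate with observations of a random path $\xi$, and one seeks a non-anticipative rule that solves

$$\text{minimize}\quad \mathbb E[c(\xi)^\top x(\xi)]\qquad\text{subject to}\quad A(\xi)x(\xi)\le b(\xi)\ \text{ almost surely}.$$

Often the distribution of $\xi$ is known only through $N$ sample paths. Optimizing against those paths directly overfits, because the first observation typically identifies the whole path.

Bertsimas, Shtern and Sturt (2018), henceforth BSS, proposed averaging worst-case costs over balls around the paths. Their main result (Theorem 5) is that the resulting value $\hat J_N$ almost surely satisfies

$$\underline J\le\liminf_{N\to\infty}\hat J_N\le\limsup_{N\to\infty}\hat J_N\le\bar J,\tag{1}$$

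where $\underline J$ and $\bar J$ come from a relaxation and a restriction of the true problem. This does not give convergence to the true value $J^*$. In their Example 3, $\hat J_N$ can oscillate forever.

Later work obtains convergence in particular settings. The journal version (Bertsimas, Shtern and Sturt 2023) identifies cases with no gap, but, as Sturt (2023) notes, its conditions require knowledge of the structure of optimal rules. Bertsimas, McCord and Sturt (2023) assume that rules with upper semicontinuous cost suffice. Verifiable conditions are known for optimal stopping with a density (Sturt 2023) and for two-stage linear problems (Bertsimas, Shtern and Sturt 2022, Dai and Ho 2026). A different estimator, the adapted empirical measure, is consistent when the optimal value is continuous in the adapted Wasserstein distance (Backhoff et al. 2022; see also Gao et al. 2024). To our knowledge, no earlier result closes the gap for general mixed-integer problems or characterizes the problems whose value can be learned.

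Our contributions are the following.

- We prove that $\underline J=J^*=\bar J$ for three classes of problems, two of which allow integer decisions and random matrices in every stage. Under relatively complete recourse, we also prove that $\hat J_N$ always converges, with limit $\bar J$ (Theorem 1).
- For continuous decisions and a fixed matrix, we give a necessary and sufficient condition for the gap to vanish universally. The same condition is necessary for any other estimator to be universally consistent (Theorem 2).
- For mixed-integer problems and distributions with densities, we give the corresponding characterization, with a method that attains it (Theorem 3).

Section 2 gives the setting, Section 3 the convergence guarantees, and Section 4 the characterizations. Section 5 concludes. The proofs are in the electronic companion that follows the references.

**Notation.** We write $\zeta_{<t}=(\zeta_1,\dots,\zeta_{t-1})$ and define $\zeta_{\le t}$ similarly. Paths carry an arbitrary norm $\|\cdot\|$, and decisions carry the Euclidean norm $|\cdot|$. The terms "a.e." and "density" refer to Lebesgue measure.

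## 2. The Data-Driven Approach

This section describes the stochastic problem and its sample robust approximation.

### 2.1. Multi-Stage Linear Optimization

In stage $t=1,\dots,T$, we choose $u_t\in\mathbb R^{n_t}$ and then observe $\xi_t\in\mathbb R^{d_t}$. We assume $d_1\ge1$; other dimensions may be zero. The path $\xi$ has distribution $\mathbb P$ with support $S$, contained in a known polyhedron $\Xi\subseteq\mathbb R^d$ with nonempty interior. Let

$$F=\{(u,\zeta)\in\mathcal X\times\Xi:\ A(\zeta)u\le b(\zeta)\},$$

where $A(\cdot)$ and $b(\cdot)$ are affine and $\mathcal X\subseteq\mathbb R^n$ requires certain components to be integers. We call the problem *polyhedral* if $\mathcal X=\mathbb R^n$ and $A$ is constant. The cost is any continuous function $g(u,\zeta)$, such as $c(\zeta)^\top u$.

A *rule* is a Borel map $x:\mathbb R^d\to\mathbb R^n$ whose component $x_t$ depends only on $\zeta_{<t}$. Its cost is $g_x(\zeta)=g(x(\zeta),\zeta)$, and it is feasible on the set $W(x)=\{\zeta:(x(\zeta),\zeta)\in F\}$. With the convention $\inf\emptyset=\infty$, the true optimal value is

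$$J^*=\inf\{\mathbb E[g_x]:\ \mathbb P(W(x))=1\}.$$

### 2.2. Sample Robust Optimization

Let $\hat\xi^1,\hat\xi^2,\dots$ be independent draws from $\mathbb P$. For $f:\Xi\to\mathbb R$, define

$$\mathcal U_N^j=\{\zeta\in\Xi:\|\zeta-\hat\xi^j\|\le\epsilon_N\},\qquad R_N(f)=\frac1N\sum_{j=1}^N\sup_{\mathcal U_N^j}f.$$

The approach of BSS is

$$\hat J_N=\inf\{R_N(g_x):\ \mathcal U_N^j\subseteq W(x)\text{ for all }j\le N\}.\tag{2}$$

## 3. Convergence Guarantees

Section 3.1 states the assumptions and recourse conditions. Section 3.2 presents the main convergence theorem.

### 3.1. Preliminaries and Related Results

Let $\bar f(\zeta)=\lim_{r\downarrow0}\sup\{f(\zeta'):\zeta'\in\Xi,\ \|\zeta'-\zeta\|<r\}$ be the upper semicontinuous envelope of $f$. Let $S^\rho=\{\zeta\in\Xi:\operatorname{dist}(\zeta,S)\le\rho\}$. The bounds in (1) are

$$\underline J=\lim_{\rho\downarrow0}\ \inf\{\mathbb E[g_x1_{W(x)}]:\mathbb P(W(x))\ge1-\rho\},\qquad \bar J=\lim_{\rho\downarrow0}\ \inf\{\mathbb E[\bar g_x]:S^\rho\subseteq W(x)\}.$$

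**Assumption 1.** The integer variables have finite bounds, and $\{(u,\zeta)\in F:\|\zeta\|\le r\}$ is bounded for every $r$.

**Assumption 2.** There is a continuous nondecreasing function $w\ge1$ with $|g(u,\zeta)|\le w(\|\zeta\|)$ on $F$ and $\mathbb E[w(\|\xi\|+1)]<\infty$.

**Assumption 3.** $\epsilon_N\to0$ and $N\epsilon_N^d\to\infty$.

In place of Assumption 1, BSS restrict attention to rules with $|g_x(\zeta)|\le Le^{\|\zeta\|}$. For linear costs and bounded decisions, that restriction is void when $L$ is large, and our $\hat J_N,\underline J,\bar J$ equal theirs. Assumption 2 then needs only $\mathbb E\|\xi\|<\infty$, whereas they assume $\mathbb E[\exp(\|\xi\|^a)]<\infty$ for some $a>1$. Their radius satisfies Assumption 3. Remark EC.1 recovers their theorem in its original generality.

Define

$$H_t=\{(u_{\le t},\zeta):\ (u,\zeta)\in F\text{ for some }u_{t+1},\dots,u_T\}.$$

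This set records the partial decisions that can be completed with hindsight.

**Condition (RCR).** $F\neq\emptyset$, and for every $t$ and all $\zeta,\zeta'\in\Xi$ with $\zeta_{<t}=\zeta'_{<t}$,

$$(u_{\le t},\zeta)\in H_t\ \Longrightarrow\ (u_{\le t},\zeta')\in H_t.\tag{3}$$

**Condition (R).** Implication (3) holds for all such $t,\zeta,\zeta'$ whenever, in addition, $(u_1,\zeta')\in H_1$.

Condition (RCR) is relatively complete recourse in the form introduced by Rockafellar and Wets (1976). Condition (R) is weaker: future uncertainty may induce constraints on the first decision, but on no later one. It holds for every classical two-stage problem ($T=2$, $d_2=0$). Neither condition involves the distribution or the cost.

### 3.2. Convergence of the Optimal Objective Value

**Theorem 1.** *Under Assumptions 1–3, $\underline J=J^*$ and (1) holds almost surely. If (RCR) holds, then $\hat J_N\to\bar J$ almost surely. Moreover,*

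$$\underline J=\lim_{N\to\infty}\hat J_N=\bar J=J^*\quad\text{almost surely}\tag{4}$$

*in each of the following cases.*

*(a) The problem is polyhedral, (R) holds, and some rule is feasible on $S^\rho$ for some $\rho>0$.*

*(b) Condition (RCR) holds and $\mathbb P$ has a density.*

*(c) $\mathbb P$ has a density that is positive a.e. on $\Xi$.*

*Proof.* See Section EC.2. □

Case (a) permits atoms and singular distributions. Cases (b) and (c) permit integer decisions and random matrices, and the density need only be measurable. Case (c) needs no recourse condition.

The guarantee extends to the rules that Problem (2) produces.

**Corollary 1.** *In each case of Theorem 1, suppose $J^*<\infty$. Let $x^N$ be feasible for (2) with $R_N(g_{x^N})-\hat J_N\to0$. Then, almost surely, $\mathbb P(W(x^N))\to1$ and $\mathbb E[g_{x^N}1_{W(x^N)}]\to J^*$, where the probability and expectation refer to a new path.*

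When only the right-hand side is uncertain, Assumption 1 can be dropped.

**Proposition 1.** *In case (a), conclusion (4) remains valid if Assumptions 1 and 2 are replaced by the following: $\mathbb E\|\xi\|<\infty$, $g=c^\top u$, and $c^\top r>0$ for every $r\ne0$ with $Ar\le0$.*

*Proof.* See Section EC.2 for both results. □

For instance, Problem (2) is asymptotically exact for the backlogging model in Section 6.2 of BSS under every demand distribution with finite mean.

## 4. Necessary and Sufficient Conditions

We now ask whether another method could do better. An *estimator* is a sequence of Borel functions $\phi_N(\hat\xi^1,\dots,\hat\xi^N)\in[-\infty,\infty]$, which may depend on $F$ and $g$. It is *consistent at* $\mathbb P$ if it converges in probability to $J^*(\mathbb P)$.

### 4.1. Polyhedral Problems

**Theorem 2.** *Consider a polyhedral problem in which some rule is feasible on all of $\Xi$. Under Assumptions 1 and 3, the following are equivalent.*

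*(i) Condition (R) holds.*

*(ii) $\underline J=\bar J$ for every cost and distribution satisfying Assumption 2.*

*(iii) $\hat J_N\to J^*$ almost surely for every such cost and distribution.*

*(iv) For each cost $c^\top u$ with constant $c$, some estimator is consistent at every compactly supported distribution on $\Xi$ with a density.*

*Proof.* See Section EC.3. □

In this class, Problem (2) is therefore universally consistent whenever any method is. The obstruction already appears in very small problems.

**Example 1.** On $\Xi=[0,1]^2$, minimize $\mathbb E[x_2(\xi_1)]$ subject to $\xi_2\le x_2(\xi_1)\le1$. No estimator is consistent at all densities. This follows from Lemma EC.5, with $\mathbb P_0$ uniform on $[0,1]\times[0,\frac12]$, $\mathbb P_1$ uniform on $\Xi$, $x_2^0\equiv\frac12$ and $x_2^1\equiv1$. □

### 4.2. Mixed-Integer Problems

For general problems, the decisive property is that a rule can be repaired where it fails without being changed where it succeeds.

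**Condition (E).** For any rules $x,x'$ with $x_1=x_1'$, there is a rule $y$ with $y_1=x_1$ that equals $x$ a.e. on $W(x)$ and is feasible a.e. on $W(x')$.

Condition (R) implies (E) by Lemma EC.3. To exploit (E), we replace the robust constraints by a fixed penalty. Set

$$f_x(\zeta)=\begin{cases}g_x(\zeta),&\zeta\in W(x),\\ w(\|\zeta\|),&\text{otherwise,}\end{cases}\qquad D(u_1)=\bigcup_{x:\,x_1=u_1}\operatorname{int}W(x),$$

and define

$$\tilde J_N=\inf\{R_N(f_x):\ \hat\xi^j\in D(x_1)\text{ for all }j\le N\}.$$

The only hard constraint is that the first decision has a feasible continuation near each sample path, taken separately.

**Theorem 3.** *Under Assumptions 1 and 3, the following are equivalent.*

*(i) Condition (E) holds.*

*(ii) $\tilde J_N\to J^*$ almost surely for every cost and every distribution with a density that satisfy Assumption 2.*

*(iii) For each bounded continuous cost, some estimator is consistent at every distribution on $\Xi$ with a density.*

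*Proof.* See Section EC.4. □

Example 3 of BSS, with the harmless bounds $0\le x_1\le2$, satisfies (E). Thus $\tilde J_N\to J^*$ there, even when $\hat J_N$ oscillates. The next example shows that no method can dispense with the density in Theorems 1(b) and 3.

**Example 2.** On $\Xi=[0,1]^2$, minimize $\mathbb E[x_3(\xi_1,\xi_2)]$ subject to

$$|x_2(\xi_1)-\xi_2|\le x_3(\xi_1,\xi_2),\qquad x_2\in[0,1],\qquad x_3\in\{0,1\}.$$

Condition (RCR) holds, but no estimator is consistent at all distributions (Section EC.5). □

## 5. Conclusion

We replaced the two-sided guarantee of BSS by exact convergence, and identified the constraint systems for which universal consistency is possible. The results are asymptotic and concern optimization over all rules. Outside Proposition 1 they use Assumption 1, and the necessity in Theorem 3, unlike that in Theorem 2, uses a nonlinear cost. We leave the removal of these two restrictions open.

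---

# Electronic Companion

## EC.1. Intermediary Results

We use three standard facts.

- **(F1)** A Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection, and a Borel selection over that projection (Kechris 1995, Theorem 18.18).
- **(F2)** For each matrix $B$ there is a constant $C$ such that $\operatorname{dist}(u,\{v:Bv\le\beta\})\le C|[Bu-\beta]_+|$ whenever that set is nonempty (Hoffman 1952). Hence the nonempty sections of a polyhedron vary Lipschitz continuously in Hausdorff distance.
- **(F3)** Sets defined from semialgebraic sets by Boolean operations and real quantifiers are semialgebraic. A semialgebraic set has a cylindrical decomposition, recalled in Lemma EC.4, and its sections form a VC class (van den Dries 1998, Chapters 2, 3 and 5). Empirical frequencies therefore converge uniformly over these sections, almost surely (Devroye et al. 1996, Chapter 12).

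Under Assumption 1, $F$ is closed, semialgebraic, and bounded over bounded sets of paths. Outside the polyhedral results, these are the only properties of $F$ that we use.

We abbreviate $w(\|\zeta\|)$ to $w$. For $\lambda\in[0,\infty]$, let $f^\lambda=\min\{g,w+\lambda\}$ on $F$ and $f^\lambda=w+\lambda$ elsewhere. Put $f_x^\lambda(\zeta)=f^\lambda(x(\zeta),\zeta)$ and $J_\lambda=\inf_x\mathbb E[f_x^\lambda]$. Then $J_\infty=J^*$. Under Assumption 2, $f_x^\lambda=f_x+\lambda1_{W(x)^c}$.

The first lemma sharpens the use of Theorem 4 of BSS through the classical histogram estimate (see Devroye et al. 1996). Part (ii) is the argument from their Theorem 5.

**Lemma EC.1.** *Let $w\ge1$ be continuous and nondecreasing with $\mathbb E[w(\|\xi\|+1)]<\infty$, and let Assumption 3 hold.*

*(i) There are random variables $\Delta_N\to0$ almost surely such that $\mathbb E[\bar f]\le R_N(f)+\Delta_N$ simultaneously for all $f$ with $|f|\le w$.*

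*(ii) For each such $f$, $\limsup_NR_N(f)\le\mathbb E[\bar f]$ almost surely.*

*Proof.* (i) Fix $r\in\mathbb N$. Partition $\Xi\cap\{\|\zeta\|\le r\}$ into $m_N=O(\epsilon_N^{-d})=o(N)$ Borel cells of diameter at most $\epsilon_N/2$. Let $\hat{\mathbb P}_N$ be the empirical distribution, and let $Z_N=\sum_C|\mathbb P(C)-\hat{\mathbb P}_N(C)|$, summed over the cells.

By Cauchy–Schwarz, $\mathbb EZ_N\le\sqrt{m_N/N}\to0$. By McDiarmid's inequality, $Z_N$ exceeds its mean by $\delta$ with probability at most $e^{-N\delta^2/2}$. Hence $Z_N\to0$ almost surely.

If $\hat\xi^j\in C$, then $\sup_{\mathcal U_N^j}f\ge\sup_C\bar f$, and $|\sup_C\bar f|\le w(r)$. For the remaining samples, $\sup_{\mathcal U_N^j}f\ge-w(\|\hat\xi^j\|)$. Thus

$$\mathbb E[\bar f]-R_N(f)\le w(r)Z_N+\int_{\|\zeta\|>r}w\,d(\mathbb P+\hat{\mathbb P}_N).$$

Let $\Delta_N$ be the infimum of the right side over $r$. By the strong law, $\limsup_N\Delta_N\le2\mathbb E[w1_{\{\|\xi\|>r\}}]$ for every $r$, so $\Delta_N\to0$.

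(ii) For $0<r\le1$, let $f^{(r)}(\zeta)$ be the supremum of $f$ over the open $r$-ball around $\zeta$ in $\Xi$. This function is lower semicontinuous and integrable. Eventually $\epsilon_N<r$, so the strong law gives $\limsup_NR_N(f)\le\mathbb E[f^{(r)}]$. Let $r\downarrow0$ along a sequence and use dominated convergence. □

**Remark EC.1.** Lemma EC.1 does not use Assumption 1. Take $w(r)=\max\{L,1\}e^r$, and let $x$ be feasible for (2) and satisfy the growth restriction of BSS. Part (i) gives $\mathbb P(W(x)^c)\le\Delta_N$ and $\mathbb E[g_x]\le R_N(g_x)+\Delta_N$. Together with (ii), this yields their Theorem 5 under only $\mathbb E[e^{\|\xi\|}]<\infty$ and Assumption 3.

The next lemma uses dynamic programming in the manner of Rockafellar and Wets (1976).

**Lemma EC.2.** *Let $g$ be Borel and continuous in $u$, with $g\ge-w$ on $F$ and $\mathbb E[w]<\infty$. Suppose every set $\{u:(u,\zeta)\in F,\ g(u,\zeta)\le a\}$ is bounded. Then $J_\lambda\uparrow J^*$ as $\lambda\to\infty$, and $J^*$ is attained if it is finite.*

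*Proof.* Let $Y_t$ be the one-point compactification of $\mathbb R^{n_t}$, and extend $f^\lambda$ to $Y=\prod_tY_t$ by the value $w+\lambda$. Every sublevel set of $f^\lambda(\cdot,\zeta)$ is either $Y$ or a compact subset of $\mathbb R^n$. So $V_{T+1}^\lambda=f^\lambda+w$ is nonnegative, Borel, and lower semicontinuous in $u$. Using regular conditional distributions, define

$$Q_t^\lambda(u_{\le t},\zeta_{<t})=\int V_{t+1}^\lambda(u_{\le t},\zeta_{\le t})\,\mathbb P(d\zeta_t\mid\zeta_{<t}),\qquad V_t^\lambda=\min_{u_t\in Y_t}Q_t^\lambda.$$

Fatou's lemma and compactness preserve lower semicontinuity in the decisions. Applying (F1) to the sets $\{Q_t^\lambda\le a\}$ shows that $V_t^\lambda$ is Borel. Applying it to $\{Q_t^\lambda=V_t^\lambda\}$ gives a Borel minimizer.

By the tower property, every $Y$-valued rule satisfies $\mathbb E[f_x^\lambda+w]\ge V_1^\lambda$, with equality for the rule built from these minimizers. Replacing points at infinity by $0$ does not increase $f^\lambda$. Hence $J_\lambda=V_1^\lambda-\mathbb E[w]$, and this value is attained, also for $\lambda=\infty$.

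If lower semicontinuous functions on a compact space increase, their minima increase to the minimum of their limit. With monotone convergence, this gives $V_t^\lambda\uparrow V_t^\infty$ by backward induction. □

Let $G_t$ be the projection of $F$ onto $(u_{\le t},\zeta_{<t})$, and let $G_t(u_{<t},\zeta_{<t})\subseteq\mathbb R^{n_t}$ denote its sections.

**Lemma EC.3.** *Suppose (R) holds.*

*(i) If $t\ge2$ and $(u_{<t},\zeta)\in H_{t-1}$, then $G_t(u_{<t},\zeta_{<t})$ is nonempty, and each $u_t$ in it satisfies $(u_{\le t},\zeta)\in H_t$.*

*(ii) For every rule $x$, there is a rule $x^+$ with $x_1^+=x_1$ that equals $x$ on $W(x)$ and has $W(x^+)=\{\zeta:(x_1,\zeta)\in H_1\}$.*

*Proof.* (i) Nonemptiness follows from the definition of $H_{t-1}$. Any $u_t$ in the section satisfies $(u_{\le t},\zeta')\in H_t$ for some $\zeta'$ with $\zeta'_{<t}=\zeta_{<t}$. Since $(u_1,\zeta)\in H_1$, Condition (R) applies.

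(ii) For $t=2,\dots,T$, keep $x_t^+=x_t$ if it belongs to $G_t(x_{<t}^+,\zeta_{<t})$. Otherwise use a Borel selection from that section, or $0$ if it is empty. The selection exists by (F1), since $G_t$ is $\sigma$-compact. Nothing changes on $W(x)$. The formula for $W(x^+)$ follows from (i) by induction, since $H_T=F$. □

With integer decisions, an arbitrarily small change in one stage can cause a jump in later costs, so we cannot simply smooth a rule. Instead, we approximate its coordinates within a cell decomposition that follows the order of time.

**Lemma EC.4.** *Under Assumption 1, for every rule $x$ there are rules $y^k$ with $y_1^k=x_1$ such that, for a.e. $\zeta\in W(x)$:*

- *$y^k(\zeta)\to x(\zeta)$;*
- *for all large $k$, the rule $y^k$ is feasible and continuous on a neighborhood of $\zeta$.*

*If also Assumption 2 holds and $\mathbb P$ has a density, then $\limsup_k\mathbb E[\bar f_{y^k}]\le\mathbb E[f_x]$.*

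*Proof. Step 1: cells.* List the scalar coordinates of $(u_1,\zeta_1,\dots,u_T,\zeta_T)$, in this order, as $z_1,\dots,z_m$. A cylindrical decomposition consists of finite partitions $\mathcal C_i$ of $\mathbb R^i$, for $0\le i\le m$, into semialgebraic cells, such that $F$ is a union of cells of $\mathcal C_m$. Over each base $C\in\mathcal C_{i-1}$ there are continuous functions $\theta_1<\dots<\theta_\ell$ on $C$. The cells of $\mathcal C_i$ over $C$ are their *graphs* and the open *bands* between consecutive functions, where $\theta_0=-\infty$ and $\theta_{\ell+1}=\infty$.

For a cell $E$ with base $C$, define $\psi_E:C\times(0,1)\to\mathbb R$ as follows. For the graph of $\theta_j$, put $\psi_E(z,s)=\theta_j(z)$. For the band above $\theta_j$, put

$$\psi_E(z,s)=\tan\big((1-s)\arctan\theta_j(z)+s\arctan\theta_{j+1}(z)\big).$$

This map is continuous, and $\psi_E(z,\cdot)$ maps onto the section of $E$ over $z$.

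*Step 2: encoding the rule.* Let $z(\zeta)$ be the coordinates of $(x(\zeta),\zeta)$, and let $E_i(\zeta)\in\mathcal C_i$ be the cell containing $z_{\le i}(\zeta)$. For a decision coordinate $i$ in stage $t$, write $z_i=\psi_{E_i}(z_{<i},s_i)$, taking $s_i=1/2$ on graphs. The pair $(E_i,s_i)$ is a Borel function of $\zeta_{<t}$.

For a path coordinate $i$, the vector $z_{<i}$ is determined by the earlier path coordinates. Given those, only finitely many values of $z_i$ lie on graphs. By Fubini's theorem, $E_i(\zeta)$ is a band for a.e. $\zeta$.

*Step 3: approximation.* For a decision coordinate $i$ in stage $t\ge2$, divide the space of $\zeta_{<t}$ into dyadic cubes of side $2^{-k}$. On each cube, let $s_i^k$ be the average of $s_i$, and let $E_i^k$ be a value of $E_i$ that occupies the largest volume. In stage 1, keep $(E_i,s_i)$ unchanged. By the Lebesgue differentiation theorem, at a.e. $\zeta$ we have $s_i^k\to s_i$, and $E_i^k=E_i$ for all large $k$.

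Build $z^k(\zeta)$ coordinate by coordinate. Copy the path coordinates from $\zeta$. For a decision coordinate, put $z_i^k=\psi_{E_i^k}(z_{<i}^k,s_i^k)$ if $z_{<i}^k$ lies in the base of $E_i^k$, and $z_i^k=0$ otherwise. The decision coordinates form a rule $y^k$ with $y_1^k=x_1$.

*Step 4: convergence.* Fix $\zeta\in W(x)$ outside the null sets above and outside all dyadic hyperplanes. Let $Z(s',\zeta')$ be the output of the same recursion with parameters $s'$, path $\zeta'$, and cells frozen at $E_i(\zeta)$. Then $Z(s(\zeta),\zeta)=z(\zeta)$.

By induction on $i$, near $(s(\zeta),\zeta)$ the map $Z_{\le i}$ is continuous and takes values in $E_i(\zeta)$. For a decision coordinate, this follows from the properties of $\psi_{E_i}$. For a path coordinate, it holds because the strict inequalities defining a band persist under small perturbations within its base. Moreover, $E_m(\zeta)\subseteq F$.

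For large $k$, the point $(s^k(\zeta),\zeta)$ lies in this neighborhood, and $z^k(\zeta')=Z(s^k(\zeta),\zeta')$ for all $\zeta'$ near $\zeta$. This proves both pointwise claims.

It follows that $\bar f_{y^k}\to f_x$ a.e. on $W(x)$. Elsewhere, $\bar f_{y^k}\le w=f_x$. Fatou's lemma, applied to $w-\bar f_{y^k}$, gives the last claim. □

## EC.2. Proofs of Theorem 1, Corollary 1 and Proposition 1 from Section 3.2

### EC.2.1. The general bounds

Clearly $\underline J\le J^*\le\bar J$. For finite $\lambda$ and any rule $x$,

$$J_\lambda\le\mathbb E[g_x1_{W(x)}]+\mathbb E[(w+\lambda)1_{W(x)^c}].$$

The last term vanishes uniformly as $\mathbb P(W(x))\to1$. Thus $J_\lambda\le\underline J$, and Lemma EC.2 gives $\underline J=J^*$.

If $x$ is feasible for (2), then Lemma EC.1(i), with envelope $w+\lambda$, gives $R_N(g_x)\ge R_N(f_x^\lambda)\ge J_\lambda-\Delta_N$. Letting $N\to\infty$ and then $\lambda\to\infty$ through the integers yields $\liminf_N\hat J_N\ge J^*$.

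If $S^\rho\subseteq W(x)$, then almost surely $x$ is feasible for (2) once $\epsilon_N\le\rho$. Also $\bar f_x=\bar g_x$ on $S$. Applying Lemma EC.1(ii) along a minimizing sequence for $\bar J$ gives $\limsup_N\hat J_N\le\bar J$.

### EC.2.2. The limit under (RCR), and case (b)

If $W(x)\ne\emptyset$, then (RCR) and Lemma EC.3 give $W(x^+)=\Xi$ and $g_{x^+}\le f_x$. Hence

$$\bar J\le\mathbb E[\bar f_x].\tag{EC.1}$$

Such a rule exists because $F\neq\emptyset$, so $\bar J\le\mathbb E[w]$. Therefore (EC.1) also holds when $W(x)=\emptyset$.

For $x$ feasible in (2), Lemma EC.1(i) now gives $R_N(g_x)=R_N(f_x)\ge\bar J-\Delta_N$. Thus $\hat J_N\to\bar J$.

If $\mathbb P$ has a density, apply Lemma EC.4 to an optimal rule, and use (EC.1) for the rules $y^k$. This gives $\bar J\le J^*$. □

### EC.2.3. Case (c)

We may assume $J^*<\infty$. Let $\Xi^t$ be the projection of $\Xi$ onto $\zeta_{\le t}$. Starting from $M_T=F$, define backward

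$$K_t=\{(u_{\le t},\zeta_{<t}):\ \zeta_{<t}\in\Xi^{t-1},\ \ (u_{\le t},\zeta_{\le t})\in M_t\text{ for all }\zeta_t\text{ with }\zeta_{\le t}\in\Xi^t\},$$

and let $M_{t-1}$ be the projection of $K_t$ that deletes $u_t$. These sets are semialgebraic by (F3).

They are also closed and bounded over bounded sets of paths. Indeed, suppose $M_t$ has these properties, and let $(u_{\le t}^k,\zeta_{<t}^k)\in K_t$ with $\zeta_{<t}^k\to\zeta_{<t}$. By (F2), each extension $\zeta_{\le t}\in\Xi^t$ is a limit of extensions $\zeta_{\le t}^k\in\Xi^t$. Since $(u_{\le t}^k,\zeta_{\le t}^k)\in M_t$, the sequence $u_{\le t}^k$ is bounded, and each cluster point $u_{\le t}$ satisfies $(u_{\le t},\zeta_{<t})\in K_t$. Both properties thus pass to $K_t$, and then to $M_{t-1}$.

Let $F'=\{(u,\zeta)\in F:(u_{\le t},\zeta_{<t})\in K_t\text{ for all }t\}$. By construction, a history in $K_t$ can be continued through $K_{t+1},\dots,K_T$ into $F$ along any extension of its path. So $F'$ satisfies (3).

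Now let $\mathbb P(W(x))=1$, so that $x$ is feasible a.e. on $\Xi$. Suppose that $(x_{\le t},\zeta_{\le t})\in M_t$ a.e. on $\Xi^t$, which holds for $t=T$. For a.e. $\zeta_{<t}\in\Xi^{t-1}$, the section of $\Xi^t$ is convex with nonempty interior, and the inclusion holds for a.e. $\zeta_t$ in that section. Since $M_t$ is closed and $x_{\le t}$ does not depend on $\zeta_t$, it holds on the whole section. Thus $(x_{\le t},\zeta_{<t})\in K_t$ and $(x_{<t},\zeta_{<t})\in M_{t-1}$ a.e. on $\Xi^{t-1}$.

By induction, $x$ is almost surely feasible for $F'$. Hence $J^*(F')=J^*(F)$, and $F'$ is nonempty and satisfies (RCR). Case (b) gives $\bar J(F)\le\bar J(F')=J^*(F')=J^*(F)$. □

### EC.2.4. Case (a)

Approximation by continuous rules in convex problems goes back to Rockafellar and Wets (1974), under a regularity condition on the distribution. The stagewise repair below is in the spirit of Heitsch et al. (2006).

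We may assume $J^*<\infty$. Let $x$ be optimal. Write the polyhedron $H_1$ as $\{Bu_1\le h(\zeta)\}$ with $h$ affine, and let $\beta(\rho)$ be the componentwise infimum of $h$ over $S^\rho$. Almost sure feasibility gives $Bx_1\le\beta(0)$, and $\beta(\rho)\to\beta(0)$ because $h$ is Lipschitz. By hypothesis, the system $Bu_1\le\beta(\rho)$ is solvable for small $\rho$. By (F2), for large $k$ there are vectors $v_1^k\to x_1$ with $(v_1^k,\zeta)\in H_1$ for all $\zeta\in S^{1/k}$.

For $t\ge2$, Lusin's theorem provides bounded continuous functions $v_t^k(\zeta_{<t})$ that converge to $x_t$ almost surely. Set $y_1^k=v_1^k$. For $t\ge2$, let $y_t^k$ be the point of $G_t(y_{<t}^k,\zeta_{<t})$ nearest to $v_t^k$, or $0$ if that section is empty.

By Lemma EC.3(i), $y^k$ is feasible on $S^{1/k}$. It is also continuous there, since the nearest point depends continuously on the point and on a closed convex set that varies as in (F2). In particular, $\bar g_{y^k}=g_{y^k}$ on $S$.

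For $\zeta\in S^{1/k}$ and $(u,\zeta')\in F$, (F2) and the triangle inequality give

$$|y_t^k(\zeta)-u_t|\le2|v_t^k(\zeta)-u_t|+C\big(|y_{<t}^k(\zeta)-u_{<t}|+\|\zeta-\zeta'\|\big).\tag{EC.2}$$

Taking $(u,\zeta')=(x(\zeta),\zeta)$ shows that $y^k\to x$ almost surely. By dominated convergence, $\bar J\le\mathbb E[g_{y^k}]\to J^*$. This completes the proof of Theorem 1. □

### EC.2.5. Corollary 1 and Proposition 1

*Proof of Corollary 1.* Apply Lemma EC.1(i) to $1_{W(x^N)^c}$ and to $f_{x^N}$. This gives $\mathbb P(W(x^N)^c)\le\Delta_N$ and

$$\mathbb E[g_{x^N}1_{W(x^N)}]\le\mathbb E[f_{x^N}]\le R_N(g_{x^N})+\Delta_N\to J^*.$$

The lower limit of the left side is at least $\underline J=J^*$. □

*Proof of Proposition 1.* The function $|[Au]_+|+[c^\top u]_+$ is continuous, positively homogeneous, and positive on the unit sphere. Hence, for some constant $C$,

$$|u|\le C(1+\|\zeta\|+[c^\top u]_+)\quad\text{on }F.$$

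So the hypotheses of Lemma EC.2 hold with $w(r)=C'(1+r)$. The proofs of $\underline J=J^*$ and $\liminf_N\hat J_N\ge J^*$ in Section EC.2.1 then apply unchanged.

If $J^*<\infty$, the same bound shows that an optimal rule $x$ is integrable. In Section EC.2.4 we may therefore take $v^k\to x$ in $L^1(\mathbb P)$. Then (EC.2) gives $y^k\to x$ in $L^1(\mathbb P)$, so $\bar J\le\mathbb E[g_{y^k}]\to J^*$.

With $(u,\zeta')$ fixed, (EC.2) also shows that each $y^k$ grows at most linearly on $S^{1/k}$. Lemma EC.1(ii), applied to $g_{y^k}1_{S^{1/k}}$ with a multiple of $w$, gives $\limsup_N\hat J_N\le\mathbb E[g_{y^k}]$. □

## EC.3. Proof of Theorem 2 from Section 4.1

The next lemma rests on the fact that data cannot tell whether $\xi_1$ reveals which of two regimes is in force. The use of Baire category to rule out consistent estimators goes back to Le Cam and Schwartz (1960).

**Lemma EC.5.** *Let $\mathbb P_0,\mathbb P_1$ be distributions on $\Xi$ with densities. Suppose $|g|\le M$ on the part of $F$ lying over their supports. Let $x^0,x^1$ be rules with $x_1^0=x_1^1$ and $\mathbb P_i(W(x^i))=1$ for $i=0,1$. Suppose that*

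$$a:=\mathbb E_{\mathbb P_0}[g_{x^0}]<b\le\inf\{\mathbb E_{\mathbb P_0}[g_y]:\ \mathbb P_0(W(y))=\mathbb P_1(W(y))=1\}$$

*for some real $b$. Then no estimator is consistent at every $\mathbb P\ll\mathbb P_0+\mathbb P_1$.*

*Proof.* Choose $\alpha\in(0,1)$ so that $a':=a+8M\alpha<b':=b-8M\alpha$. Write $\mathbb P_i=\nu_i\otimes\kappa_i$, where $\nu_i$ is the law of $\xi_1$ and $\kappa_i$ is the conditional law given $\xi_1$. Put $\nu=(1-\alpha)\nu_0+\alpha\nu_1$ and $h^*=\alpha\,d\nu_1/d\nu$. Define

$$\mathcal K=\Big\{h\in L^2(\nu):\ 0\le h\le1,\ \int h\,d\nu=\alpha,\ \ h=h^*\text{ wherever }h^*\in\{0,1\}\Big\},$$

$$\mathbb Q_h=\nu\otimes\big((1-h)\kappa_0+h\kappa_1\big).$$

The set $\mathcal K$ contains $h^*$, and it is convex, compact and metrizable in the weak topology. For $h\in\mathcal K$ we have $(1-h)\nu\ll\nu_0$ and $h\nu\ll\nu_1$, so $\mathbb Q_h\ll\mathbb P_0+\mathbb P_1$.

Also $\mathbb Q_{h^*}=(1-\alpha)\mathbb P_0+\alpha\mathbb P_1$ and $\int|h-h^*|\,d\nu\le2\alpha$. Therefore

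$$|\mathbb E_{\mathbb Q_h}\varphi-\mathbb E_{\mathbb P_0}\varphi|\le6M\alpha\qquad\text{whenever }|\varphi|\le M.\tag{EC.3}$$

*Small values are dense.* Suppose $h=1_B\in\mathcal K$. Follow $x^1$ if $\xi_1\in B$, and $x^0$ otherwise. This is a rule because the first decisions agree, and it is $\mathbb Q_h$-almost surely feasible. Its cost differs from $g_{x^0}1_{W(x^0)}$ with probability at most $\alpha$. By (EC.3), $J^*(\mathbb Q_h)\le a'$.

Such indicators are dense in $\mathcal K$. To see this, fix $h\in\mathcal K$ and let $\Omega=\{0<h^*<1\}$. Since $\nu$ is atomless, each dyadic cube $C$ of side $2^{-k}$ has a subset of $C\cap\Omega$ with measure $\int_{C\cap\Omega}h\,d\nu$. Let $B_k$ be the union of these subsets and $\{h^*=1\}$. Then $1_{B_k}\in\mathcal K$ has the same integral as $h$ over every dyadic cube of side at least $2^{-k}$. Hence $1_{B_k}\to h$ weakly.

*Large values are dense.* The functions $h=(1-s)h'+sh^*$, with $h'\in\mathcal K$ and $0<s<1$, are dense in $\mathcal K$. They satisfy $\mathbb Q_h\ge s\mathbb Q_{h^*}$. A rule feasible under $\mathbb Q_h$ is then feasible under both $\mathbb P_0$ and $\mathbb P_1$. By (EC.3), $J^*(\mathbb Q_h)\ge b'$.

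*Contradiction.* Suppose $\phi_N$ is consistent at every $\mathbb Q_h$. Let $m_N(h)$ be the expectation under $\mathbb Q_h^N$ of $\phi_N$ truncated to $[a',b']$. Then $m_N(h)$ converges for every $h$. The limit is $a'$ on the first dense set and $b'$ on the second.

Writing $h_1=h$ and $h_0=1-h$, we have

$$m_N(h)=\sum_{\sigma\in\{0,1\}^N}\int\Phi_\sigma(s_1,\dots,s_N)\prod_{j=1}^Nh_{\sigma_j}(s_j)\,d\nu^N,$$

with bounded functions $\Phi_\sigma$ that do not depend on $h$. Approximating each $\Phi_\sigma$ in $L^2(\nu^N)$ by sums of product functions shows that $m_N$ is a uniform limit of weakly continuous functions. So $m_N$ is continuous on $\mathcal K$.

Let $\delta=(b'-a')/3$. For every $k$, the sets

$$\bigcup_{N\ge k}\{m_N<a'+\delta\}\qquad\text{and}\qquad\bigcup_{N\ge k}\{m_N>b'-\delta\}$$

are open and dense. By Baire's theorem, some $h$ belongs to all of them. For this $h$, the sequence $m_N(h)$ does not converge, a contradiction. □

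**Remark EC.2.** Measurability of $\hat J_N$ and $\tilde J_N$ is not needed. To obtain estimators, replace them by their a.e.-least Borel majorants, which do not depend on $\mathbb P$. Our lower bounds pass to any majorant. Our upper bounds are Borel functions of the sample (Lemma EC.1(ii)), so they also pass to these majorants when $\mathbb P$ has a density.

*Proof of Theorem 2.* Theorem 1 gives (i) ⇒ (ii) ⇒ (iii). Under Assumption 1, every compactly supported distribution satisfies Assumption 2. Thus (ii) ⇒ (iv) by Theorem 1 and Remark EC.2.

For (iii) ⇒ (iv), we check that $\hat J_N$ itself is Borel for a linear cost. Fix $q\in\mathbb Q^N$, and consider the samples for which some rule is feasible and has cost at most $q_j$ on $\mathcal U_N^j$ for each $j$. The event $\{\hat J_N<a\}$ is the union of these sets over all $q$ with average less than $a$. So it suffices to show that each set is Borel.

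If the norm is semialgebraic, the set is defined by the formula

$$\exists u_1\,\forall\zeta_1\cdots\exists u_T\,\forall\zeta_T\ \ \forall j:\quad\zeta\in\mathcal U_N^j\ \Rightarrow\ (u,\zeta)\in F\ \text{ and }\ c^\top u\le q_j,$$

and it is semialgebraic by (F3). Here (F1) turns the successive choices into a rule. This proves (iii) ⇒ (iv) for such norms. For a general norm, we show directly below that (iii) fails when (R) fails.

*(iv) ⇒ (i).* Suppose (R) fails. Then there are $t\ge2$ and $(u,\zeta),(u',\zeta')\in F$ with $u_1=u_1'$, $\zeta_{<t}=\zeta'_{<t}$, and $(u_{\le t},\zeta')\notin H_t$.

The section of $H_t$ at $\zeta'$ is compact and convex. By separation, some $c$ supported on the first $t$ stages satisfies $c^\top v>c^\top u+2$ whenever $(v,\zeta')\in F$. By closedness and Assumption 1, the same inequality holds whenever $(v,\zeta'')\in F$ with $\zeta''$ near $\zeta'$.

Let $z$ be a rule feasible on $\Xi$, let $\eta$ be uniform on a closed cube in $\Xi$, and let $\theta\in(0,1)$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(1-\theta)\zeta+\theta\eta$ and $(1-\theta)\zeta'+\theta\eta$. Define rules by

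$$x^0\big((1-\theta)\zeta+\theta e\big)=(1-\theta)u+\theta z(e),\qquad x^1\big((1-\theta)\zeta'+\theta e\big)=(1-\theta)u'+\theta z(e),\qquad e\in\mathbb R^d.$$

They have the same first decision, and $x^i$ is feasible under $\mathbb P_i$ by convexity.

Take $\theta$ small. Since $z$ is bounded on the cube, $\mathbb E_{\mathbb P_0}[c^\top x^0]\le c^\top u+1$. Every rule $y$ feasible under $\mathbb P_1$ satisfies $\mathbb E_{\mathbb P_1}[c^\top y]\ge c^\top u+2$. But $c^\top y$ depends only on $\xi_{<t}$, which has the same law under both distributions. Hence $\mathbb E_{\mathbb P_0}[c^\top y]\ge c^\top u+2$, and Lemma EC.5 shows that (iv) fails.

*(iii) ⇒ (i) for any norm.* Continue with this construction. Let $\nu$ be the common law of $\xi_1$, and write $e=\xi_{<t}$. Under $\mathbb P_i$, the vector $e$ is uniform on a common cube $Q$, and the remaining coordinates are independent of $e$. We construct a distribution for which (2) is inconsistent.

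Choose a Borel set $B$ of values of $\xi_1$ with $\nu(B)\le\alpha$, for a small $\alpha>0$, as follows. Put $\omega_N=N\epsilon_N^d$. Choose $N_k\uparrow\infty$ so that $\omega_N\ge4^k$ for all $N\ge N_k$. Let $B_k$ occupy a fraction $\alpha2^{-k}$ of each cube in a regular subdivision of the support of $\nu$. Take the mesh at most $k^{-1}\min\{\epsilon_N:N_k\le N<N_{k+1}\}$, and put $B=\bigcup_kB_k$.

Let $\mathbb P$ equal $\mathbb P_1$ on $\{\xi_1\in B\}$ and $\mathbb P_0$ elsewhere. Switching between $x^1$ and $x^0$ gives $J^*\le c^\top u+1+2M\alpha$, where $M$ bounds the cost over the two supports.

Fix an interior point $e$ of $Q$, and let $N_k\le N<N_{k+1}$ with $k$ large. Call a sample *close* if $\hat\xi_1^j\in B$ and $\|(\hat\xi_{<t}^j-e,0)\|\le\epsilon_N$. Each sample is close with probability at least $C\alpha2^{-k}\epsilon_N^d$, for a constant $C>0$. So the probability that none of $N-1$ samples is close tends to zero.

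If a sample is close, its uncertainty set contains a point of the support of $\mathbb P_1$ whose history is $e$. Every feasible rule $y$ for (2) then has $c^\top y(e)\ge c^\top u+2$. By bounded convergence, this applies at the histories of a fraction of the samples that tends to one in probability. Along a subsequence, the fraction tends to one almost surely. Hence $\limsup_N\hat J_N\ge c^\top u+2$, which exceeds $J^*$ when $2M\alpha<1$. So (iii) fails. □

## EC.4. Proof of Theorem 3 from Section 4.2

*(i) ⇒ (ii), upper bound.* Suppose $J^*<\infty$, and apply Lemma EC.4 to an optimal rule $x$. It shows that $W(x)\subseteq D(x_1)$ up to a null set. So, almost surely, every sample lies in $D(x_1)$, and each $y^k$ is admissible for $\tilde J_N$. Lemmas EC.1(ii) and EC.4 give

$$\limsup_N\tilde J_N\le\limsup_k\mathbb E[\bar f_{y^k}]\le J^*.$$

*(i) ⇒ (ii), lower bound.* Write $I_t=\zeta_t+[-r,r]^{d_t}$. The statement $\zeta\in D(u_1)$ is equivalent to

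$$\exists r>0\ \ \forall\zeta_1'\in I_1\ \ \exists u_2\ \ \forall\zeta_2'\in I_2\ \cdots\ \exists u_T\ \ \forall\zeta_T'\in I_T:\quad(u,\zeta')\in F.$$

Indeed, the successive choices can be made Borel by (F1), since semialgebraic sets are $\sigma$-compact. By (F3),

$$\delta_N=\sup_{u_1}|\mathbb P(D(u_1))-\hat{\mathbb P}_N(D(u_1))|\to0\quad\text{almost surely}.$$

Let $x$ be admissible for $\tilde J_N$, so that $\mathbb P(D(x_1))\ge1-\delta_N$. The union of open sets defining $D(x_1)$ has a countable subcover. Hence there are finitely many rules with first decision $x_1$ whose feasibility sets together have probability at least $1-\delta_N-1/N$.

Apply (E) to these rules one at a time, starting from $x$. We obtain a rule $y$ that equals $x$ a.e. on $W(x)$ and has $\mathbb P(W(y))\ge1-\delta_N-1/N$. In particular, $f_y\le f_x$ a.e. By Lemma EC.1(i), for every finite $\lambda$,

$$R_N(f_x)\ge\mathbb E[f_y]-\Delta_N\ge J_\lambda-\lambda(\delta_N+1/N)-\Delta_N.$$

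Take the infimum over $x$, let $N\to\infty$, and then let $\lambda\to\infty$. Lemma EC.2 gives $\liminf_N\tilde J_N\ge J^*$.

*(i) ⇒ (iii).* Take $w$ constant in the bounds just proved, and use Remark EC.2.

*(iii) ⇒ (i).* Suppose (E) fails for $x$ and $x'$. Both $W(x)$ and $W(x')$ have positive measure, since otherwise $y=x'$ or $y=x$ would work. Let $\mathbb P_0$ and $\mathbb P_1$ be the standard Gaussian distribution conditioned on these two sets. Put $\varrho(u,v)=\min\{1,|u-v|\}$ and

$$\gamma=\inf\{\mathbb E_{\mathbb P_0}[\varrho(y,x)]:\ \mathbb P_0(W(y))=\mathbb P_1(W(y))=1\}.$$

Apply Lemma EC.2 to the Gaussian conditioned on $W(x)\cup W(x')$, with cost $1_{W(x)}(\zeta)\varrho(u,x(\zeta))$. It shows that $\gamma$ is attained if finite. A rule attaining $\gamma=0$ would verify (E) for $x$ and $x'$. Hence $\gamma>0$.

By Lusin's theorem, there is a continuous $p:\mathbb R^d\to\mathbb R^n$ with $a=\mathbb E_{\mathbb P_0}[\varrho(x,p)]<\gamma/2$. Take the cost $g(u,\zeta)=\varrho(u,p(\zeta))$. By the triangle inequality, every rule feasible under both distributions has $\mathbb P_0$-expected cost at least $\gamma-a>a$. Lemma EC.5 shows that (iii) fails.

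*(ii) ⇒ (i).* Continue with this cost, and choose $b\in(a,\gamma-a)$. Take the constant envelope $w=1$ and the distribution $\mathbb P=(1-\alpha)\mathbb P_0+\alpha\mathbb P_1$. Then $J^*\ge(1-\alpha)b$.

By Lemma EC.4, applied to both $x$ and $x'$, we have $\mathbb P(D(x_1))=1$. The upper bound argument above therefore gives $\limsup_N\tilde J_N\le\mathbb E[f_x]\le a+\alpha$. For small $\alpha$ this is less than $J^*$, so (ii) fails. □

## EC.5. Technical Details of Example 2 from Section 4.2

In this example, $J^*=1$ if $\mathbb P$ has a density, and $J^*=0$ if $\xi_2$ is a Borel function of $\xi_1$. Suppose that $\phi_N$ is consistent at all distributions. We use random labels, as in the lower bounds of Devroye et al. (1996, Chapter 7).

We will choose integers $1=\ell_1<\ell_2<\cdots$. Let $\beta_k:[0,1]\to\{0,1\}$ assign independent fair bits to the dyadic intervals of length $2^{-\ell_k}$, independently across $k$. Let $U$ and $V$ be independent and uniform on $[0,1]$. Given the bits, let $\mathbb P_k$ and $\mathbb P_\infty$ be the laws of

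$$\Big(U,\ \sum_{i\le k}2^{-i}\beta_i(U)+2^{-k}V\Big)\qquad\text{and}\qquad\Big(U,\ \sum_{i\ge1}2^{-i}\beta_i(U)\Big).$$

Once $\ell_1,\dots,\ell_k$ are fixed, $\mathbb P_k$ has finitely many possible values, each with a density. Choose $N_k\ge k$ so that $\phi_{N_k}>1/2$ with probability at least $3/4$ under each of them. Then choose $\ell_{k+1}>\ell_k$ with $N_k^22^{-\ell_{k+1}}\le1/4$.

With probability at least $3/4$, the first coordinates of $N_k$ samples fall in distinct intervals of length $2^{-\ell_{k+1}}$. On that event, condition on those coordinates and on $\beta_1,\dots,\beta_k$. All later bits in the sample are then independent and fair, so samples from $\mathbb P_\infty$ and $\mathbb P_k$ have the same conditional law.

Averaged over the bits, the probability that $\phi_{N_k}>1/2$ under $\mathbb P_\infty$ is therefore at least $1/2$ for every $k$. But $J^*(\mathbb P_\infty)=0$ for every choice of bits. Consistency and bounded convergence force this average to tend to zero, a contradiction. □
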